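\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\xstar}{x^{\star}}
\newcommand{\lstar}{\lambda^{\star}}
\newcommand{\zstar}{z^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}

\title{\LARGE\bf Root-exponential convergence is optimal for\\ feedback control of Lagrange multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proportional-integral (PI) control of the Lagrange multipliers converges exponentially on smooth, strongly convex problems whose constraint matrix has full row rank. We ask what can be achieved when the rank condition is dropped and the problem is only well conditioned, meaning that its minimizer is a Lipschitz function of the right-hand side, with normalized constant $\chi$. For linear equality constraints and a well-conditioned cost, accuracy $\eps$ takes order $\chi\log(1/\eps)$ oracle calls. We prove that for convex inequality constraints it takes order $\chi\log^2(1/\eps)$. The lower bound holds for every deterministic method, already with one quadratic inequality. It is tight for fixed $\chi$, and tight up to a factor $\log(\chi\log(1/\eps))$ in general. The upper bound is attained by a bank of PI loops with different gains. Run in parallel, these loops recover the exponential rate that no sequential controller can guarantee.
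\end{abstract}

\section{Introduction}\label{sec:IN}
Primal-dual gradient dynamics (PDGD) \cite{arr58} can be read as a control loop. The plant is a gradient flow, its output is the constraint residual, and the Lagrange multipliers come from an integral controller. This reading suggests designing better algorithms by designing better controllers \cite{cmo24,cen26}.

For affine inequality constraints, Cerone, Fosson, Pirrera and Regruto \cite{cer24} add a proportional action. They obtain an exponential rate that is computed from the curvature of the cost and the singular values of the constraint matrix. Like the analysis of PDGD in \cite{qu19}, their result needs full row rank, which excludes even two-sided bounds. Without it, PDGD may fail to be globally exponentially stable \cite{tan20}. It is natural to ask whether a better controller restores an explicit exponential rate for redundant or nonlinear constraints, as long as the solution itself is not sensitive to the data.

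This paper answers the question. Let $\kappa$ be the condition number of the cost, and let $\chi$ be that of the minimizer with respect to the right-hand side. There are two contributions.

The main one is a lower bound (Theorem~\ref{th:lower}). For small $\eps$, every deterministic method needs
\[
\Omega\left(\max\left\{1,\frac{\chi}{\log(\chi\log(1/\eps))}\right\}\log^2\frac1\eps\right)
\]
oracle calls to reach accuracy $\eps$. Hence no controller that makes a bounded number of calls per sample has an exponential rate depending only on $\kappa$ and $\chi$, whatever its order, anti-windup scheme or gain adaptation.

The second is an algorithm that needs $O(\sqrt\kappa\log(1/\eps)+\chi\log^2(1/\eps))$ calls for any closed convex constraint set (Theorem~\ref{th:upper}). It requires neither uniqueness of the multipliers nor an error bound on them. It consists of $O(\log(1/\eps))$ PI loops, and its parallel running time is $O((\sqrt\kappa+\chi)\log(1/\eps))$.

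Section~\ref{sec:PS} defines the problem class and discusses earlier work. Section~\ref{sec:PA} describes the bank of loops, and Section~\ref{sec:CA} proves its rate. Section~\ref{sec:WR} proves the lower bound by means of two families of examples. Section~\ref{sec:CON} lists what remains open.

\section{Problem statement and related work}\label{sec:PS}
Let $f:\R^n\to\R$ be $\mu$-strongly convex with $L$-Lipschitz gradient, let $C\in\R^{m,n}$, and let $\K\subset\R^m$ be closed and convex. We study
\begin{equation}\label{opt}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad Cx\in\K .
\end{equation}
The problem in \cite{cer24} has $\K=\{y:y\le d\}$. A nonlinear convex inequality has $\K=\{y:h(y)\le0\}$. Norms without a subscript are Euclidean or spectral.

Let $\sigma$ be the support function of $\K$ and write $z=(x,\lambda)$. The Karush-Kuhn-Tucker (KKT) points are the zeros of the maximal monotone operator
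\[
F(z)=\big(\nabla f(x)+C^\top\lambda,\ \partial\sigma(\lambda)-Cx\big).
\]
We call $q\in\R^m$ feasible if $Cx+q\in\K$ for some $x$. For such $q$ and $p\in\R^n$, let
\begin{equation}\label{pert}
x(p,q)=\arg\min\{f(x)-p^\top x:\ Cx+q\in\K\}.
\end{equation}
The inclusion $(p,q)\in F(z)$ says that $z$ is a KKT point of \eqref{pert}.

\begin{definition}\label{def:class}
Let $\kappa,\chi\ge1$. An instance of the class $\mathcal P(\kappa,\chi)$ is a problem \eqref{opt}, an initial pair $z^0=(x^0,\lambda^0)$ and numbers $\Gamma,R>0$ such that $L/\mu\le\kappa$, $\norm{C}\Gamma\le\chi$, and:
\begin{enumerate}
\item[(i)] some KKT point $\zstar$ satisfies $\norm{x^0-\xstar}^2+\norm{\lambda^0-\lstar}^2/(\mu\Gamma)^2\le R^2$;
\item[(ii)] for all $p$ and all feasible $q,q'$ of norm less than $R/\Gamma$,
\begin{equation}\label{stab}
\norm{x(p,q)-x(p,q')}\le\Gamma\norm{q-q'}.
\end{equation}
\end{enumerate}
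\end{definition}
For the projection onto $\{x:Cx=d\}$, the smallest $\chi$ is the usual condition number of $C$.

A \emph{method} receives the dimensions, the constants above and $z^0$. It makes a sequence of \emph{calls}, each of which evaluates $\nabla f$, multiplies by $C$ or $C^\top$, or projects onto $\K$. When $\K=\{h\le0\}$ with $h$ differentiable, a call may also evaluate $h$ and $\nabla h$. The queries and the final estimate of $\xstar$ are arbitrary deterministic functions of the earlier answers. This covers any explicit discretization of the PI dynamics of \cite{cer24}, which for $h(Cx)=Cx-d$ reads
\begin{equation}\label{PI}
\begin{split}
\dot x&=-\nabla f(x)-C^\top\max\{\lambda+\rho(Cx-d),0\},\\
\dot\lambda&=K_i\max\{Cx-d,-\lambda/\rho\}+K_pC\dot x .
\end{split}
\end{equation}
PDGD is the case $K_p=0$.

Definition~\ref{def:class} covers every feasible system of affine inequalities, with a constant that does not depend on $d$. This is a known type of estimate; see \cite{ste89} for weighted least squares and \cite{zha22} for polyhedral constraints. We prove it with an explicit constant.

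\begin{proposition}\label{prop:affine}
Let $\K=\{y:y\le d\}$ and $C\ne0$. Let $H$ be the maximum of $1/\sigma_{\min}(C_J)$ over the sets $J$ of linearly independent rows of $C$. Then \eqref{stab} holds for all feasible $q,q'$ with $\Gamma=\sqrt\kappa\,H$.
\end{proposition}
\begin{proof}
The minimizer of $f(x)-p^\top x+\frac\rho2\norm{\max\{Cx+q-d,0\}}^2$ tends to $x(p,q)$ as $\rho\to\infty$, so it suffices to treat the penalized problems. Subtracting their optimality conditions for $q$ and $q'$ gives
\[
B\Delta x+C^\top D(C\Delta x+\Delta q)=0,
\]
with $D\succeq0$ diagonal and $\mu I\preceq B\preceq LI$. Indeed, with $w=\Delta(\nabla f)-\mu\Delta x$ we can take $B=\mu I+ww^\top/(w^\top\Delta x)$, or $B=\mu I$ if $w=0$. By transposition, it remains to show that $\norm{DC(B+C^\top DC)^{-1}}\le\sqrt\kappa H$.

Given $u$, let $\xi=(B+C^\top DC)^{-1}u$, $\lambda=DC\xi$ and $v=C^\top\lambda$. From $B\xi+v=u$ and $\xi^\top v\ge0$ we get $v^\top B^{-1}v\le v^\top B^{-1}u$, hence $\norm v\le\sqrt\kappa\norm u$. Consider the polyhedron of the vectors $\lambda'$ with $C^\top\lambda'=v$ whose nonzero entries have the signs of the corresponding entries of $\lambda$. It is bounded, because $\sum_j\lambda_j'(C\xi)_j=v^\top\xi$ and $\lambda_j(C\xi)_j>0$ whenever $\lambda_j\ne0$. Its vertices are supported on independent rows, so their norm is at most $H\norm v$. Therefore $\norm\lambda\le H\norm v$.
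\end{proof}

For equality constraints, the optimal number of matrix products is proportional to $\log(1/\eps)$ and to the condition number of $C$ \cite{nem92,sal22}. For linear programs, restarted primal-dual methods converge linearly at a rate that depends on all the data \cite{app23}. Cole, Hertrich, Tao and V\'egh \cite{col23} obtain a bound that is polynomial in the dimension and in a condition measure of the matrix alone, and cubic in $\log(1/\eps)$. These are the closest upper bounds. The lower bounds in \cite{nem92,sal22,app23}, and those for strongly convex smooth problems with proximal oracles in \cite{woo16}, are linear in $\log(1/\eps)$. They leave open whether any extra logarithm is needed.

Root-exponential rates are classical in rational approximation \cite{new64}, and the related Zolotarev problem governs the shifts of the alternating direction implicit iteration \cite{bec17}. Our first example uses that mechanism. The second combines it with the fact that the parity of $N$ bits has degree $N$ \cite{min69}. This is what multiplies the squared logarithm by $\chi$.

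\section{Proposed approach}\label{sec:PA}
Condition \eqref{stab} says nothing about the effect of $q$ on the multipliers. A tiny constraint residual may require them to move far, which calls for a high integral gain. A high gain in turn forces small primal steps. We therefore run loops with many gains and let them share their states.

Loop $\ell=0,1,\dots$ has the parameters
\[
a_\ell=\frac{16^\ell\mu}{100},\qquad b_\ell=\frac1{10^4\Gamma^2a_\ell},\qquad
\gamma_\ell=\frac1{300\chi+30\cdot4^{-\ell}\sqrt\kappa},\qquad T_\ell=\lceil6/\gamma_\ell\rceil .
\]
Dropping the index $\ell$, let $A_i=\sinh^2(\gamma i)$, $B_i=1+A_i$, $\alpha_0=0$ and $\alpha_i=A_i-A_{i-1}$. From a starting point $z_0=(x_0,\lambda_0)$, with $x_{-1}=w_0=x_0$, the loop performs for $i=1,\dots,T$
\begin{equation}\label{loop}
\begin{split}
\lambda_i&=\prox_{\frac{\alpha_i}{bB_i}\sigma}\Big(\lambda_{i-1}-\frac{\alpha_i}{B_i}(\lambda_{i-1}-\lambda_0)+\frac{\alpha_i}{bB_i}Cx_{i-1}+\frac{\alpha_{i-1}}{bB_i}C(x_{i-1}-x_{i-2})\Big),\\
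y_i&=(A_{i-1}w_{i-1}+\alpha_ix_{i-1})/A_i,\\
x_i&=x_{i-1}-\frac{\alpha_i}{B_i}(x_{i-1}-x_0)-\frac{\alpha_i}{aB_i}\big(\nabla f(y_i)+C^\top\lambda_i\big),\\
w_i&=(A_{i-1}w_{i-1}+\alpha_ix_i)/A_i ,
\end{split}
\end{equation}
and it returns $z_T=(x_T,\lambda_T)$. Since $\prox_{t\sigma}(v)=v-t\,\Pi_\K(v/t)$, a step takes four calls. For affine inequalities, $\prox_{t\sigma}(v)=\max\{v-td,0\}$. The first line of \eqref{loop} is then a sampled PI law with a leaky integrator. As in \eqref{PI}, its proportional term acts whether or not the constraints are active. The loop is a variant of the accelerated primal-dual methods of \cite{cha11,che14}.

The bank works in stages. Stage $k$ runs the loops $\ell\in\{0,\dots,k\}$ with $\ell\equiv k\pmod2$. At stage $0$, loop $0$ starts from $z^0$. At stage $k+1$, loop $\ell$ starts from
\begin{itemize}
\item the primal output of loop $|\ell-1|$ at stage $k$;
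\item the multiplier output of loop $\ell+1$ at stage $k$, or $\lambda^0$ if $\ell=k+1$.
\end{itemize}
Primal states thus travel towards high gains and multipliers towards low gains. For even $k$, the estimate $x^{(k)}$ is the primal output of loop $0$.

Parallel copies of a method that pass iterates to their neighbors appear in \cite{ren22}, and separate scaling of primal and dual accuracy appears in network flow algorithms \cite{ahu92}. Here each loop takes the two halves of its state from different neighbors.

\section{Convergence analysis}\label{sec:CA}
We fix an instance of $\mathcal P(\kappa,\chi)$. The first lemma shows that stability of the primal solution is enough to combine halves of two approximate KKT points.

\begin{lemma}\label{lem:exchange}
Let $(p^-,q^-)\in F(z^-)$ and $(p^+,q^+)\in F(z^+)$, with $\norm{q^\pm}<R/\Gamma$. There is $\bar z$ such that $(p^-,q^+)\in F(\bar z)$ and
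\[
\norm{\bar x-x^-}\le\Gamma\norm{q^+-q^-},\qquad\norm{\bar\lambda-\lambda^+}\le\Gamma\norm{p^+-p^-}.
\]
\end{lemma}
\begin{proof}
Set $\bar x=x(p^-,q^+)$. The first bound is \eqref{stab}. Let $V_p(q)$ be the optimal value in \eqref{pert}. It is convex in $q$ and finite exactly for feasible $q$. The set of multipliers of \eqref{pert} is $\partial V_p(q)$, and $\nabla_pV_p(q)=-x(p,q)$.

Integrate the last identity along the segment from $p^+$ to $p^-$. By \eqref{stab}, the difference $V_{p^-}-V_{p^+}$ is Lipschitz with constant $r=\Gamma\norm{p^+-p^-}$ on the feasible $q$ near $q^+$. Since $\lambda^+\in\partial V_{p^+}(q^+)$, the convex function
\[
q\mapsto V_{p^-}(q)-q^\top\lambda^++r\norm{q-q^+}
\]
has a local, hence global, minimum at $q^+$. Its last two terms are finite everywhere, so the sum rule yields $\bar\lambda\in\partial V_{p^-}(q^+)$ with $\norm{\bar\lambda-\lambda^+}\le r$.
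\end{proof}

Let $\norm z_\ell^2=a_\ell\norm x^2+b_\ell\norm\lambda^2$. The \emph{target} of loop $\ell$ started at $z_0$ is the unique point $\hat z$ with
\begin{equation}\label{target}
\big(a_\ell(x_0-\hat x),\ b_\ell(\lambda_0-\hat\lambda)\big)\in F(\hat z).
\end{equation}
It is the resolvent of $F$ in the norm $\norm\cdot_\ell$. The map $z_0\mapsto z_0-\hat z$ is nonexpansive, and its norm at a point $\bar z$ is at most the dual norm of any element of $F(\bar z)$ \cite[Chapter 23]{bau17}. Therefore
\begin{equation}\label{resolvent}
\norm{z_0-\hat z}_\ell\le\norm{z_0-\bar z}_\ell+\sqrt{\norm p^2/a_\ell+\norm q^2/b_\ell}\qquad\text{if }(p,q)\in F(\bar z).
\end{equation}

\begin{lemma}\label{lem:loop}
The output of \eqref{loop} satisfies $\norm{z_T-\hat z}_\ell\le\frac1{100}\norm{z_0-\hat z}_\ell$.
\end{lemma}
\begin{proof}
We use the variables $\sqrt a\,x$ and $\sqrt b\,\lambda$. Then $a=b=1$, the matrix has norm at most $M=100\chi$, and $\nabla f$ has Lipschitz constant at most $L'=100\kappa16^{-\ell}$. Let $\eta=4\sinh^2\gamma\le4.05\gamma^2$. The choice of $\gamma$ and the identity $\alpha_i=\sinh\gamma\,\sinh(\gamma(2i-1))$ give
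\begin{equation}\label{steps}
\eta(L'+2M^2)\le1,\qquad\alpha_i^2\le\eta A_iB_{i-1}.
\end{equation}
Write $\Delta z_i=z_i-z_{i-1}$ and $\tilde f(x)=f(x)-f(\hat x)-\nabla f(\hat x)^\top(x-\hat x)\ge0$. The points $\lambda_i$ and $x_i$ minimize the $B_i$-strongly convex functions
\begin{align*}
&\alpha_i\big[\sigma(\lambda)+\tfrac12\norm{\lambda-\lambda_0}^2\big]-\lambda^\top C(\alpha_ix_{i-1}+\alpha_{i-1}\Delta x_{i-1})+\tfrac{B_{i-1}}2\norm{\lambda-\lambda_{i-1}}^2,\\
&\alpha_i\big[(\nabla f(y_i)+C^\top\lambda_i)^\top x+\tfrac12\norm{x-x_0}^2\big]+\tfrac{B_{i-1}}2\norm{x-x_{i-1}}^2 .
\end{align*}
We compare their minima with their values at $\hat\lambda$ and $\hat x$, and add. The subgradient inequalities at $\hat z$ given by \eqref{target} then yield
\begin{multline}\label{three}
\alpha_i\nabla\tilde f(y_i)^\top(x_i-\hat x)+c_i-c_{i-1}-\alpha_{i-1}\Delta\lambda_i^\top C\Delta x_{i-1}\\
\le\tfrac{B_{i-1}}2\big(\norm{z_{i-1}-\hat z}^2-\norm{\Delta z_i}^2\big)-\tfrac{B_i}2\norm{z_i-\hat z}^2,
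\end{multline}
where $c_i=\alpha_i(\lambda_i-\hat\lambda)^\top C\Delta x_i$. Put $S_i=B_{i-1}\norm{\Delta x_i}^2$ and $S_0=0$. Since $w_i-y_i=\alpha_i\Delta x_i/A_i$, smoothness, convexity and \eqref{steps} give
\[
A_i\tilde f(w_i)\le A_{i-1}\tilde f(w_{i-1})+\alpha_i\nabla\tilde f(y_i)^\top(x_i-\hat x)+\tfrac12\eta L'S_i .
\]
By Young's inequality and \eqref{steps},
\[
\alpha_{i-1}\Delta\lambda_i^\top C\Delta x_{i-1}\le\tfrac{B_{i-1}}2\norm{\Delta\lambda_i}^2+\tfrac12\eta M^2S_{i-1},\qquad
|c_i|\le\tfrac{B_i}4\norm{\lambda_i-\hat\lambda}^2+\eta M^2S_i .
\]
Together with \eqref{three} and $\frac12(1-\eta L')\ge\eta M^2$, these bounds show that
\[
U_i=A_i\tilde f(w_i)+\tfrac{B_i}2\norm{z_i-\hat z}^2+c_i+\eta M^2S_i
\]
is nonincreasing and at least $\frac{B_i}4\norm{z_i-\hat z}^2$. The claim follows from $U_0=\frac12\norm{z_0-\hat z}^2$ and $B_T\ge\cosh^26>2\cdot10^4$.
\end{proof}

\begin{theorem}[Convergence of the bank]\label{th:upper}
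For every instance of $\mathcal P(\kappa,\chi)$ and every even $k$,
\[
\norm{x^{(k)}-\xstar}\le2^{-k}R .
\]
For $\eps\le1/2$, the bank reaches error $\eps R$ with $O(\sqrt\kappa\log(1/\eps)+\chi\log^2(1/\eps))$ calls. These can be arranged in $O((\sqrt\kappa+\chi)\log(1/\eps))$ rounds of $O(\log(1/\eps))$ simultaneous calls.
\end{theorem}
\begin{proof}
Let $e_k$ be the maximum of $\norm{z_0-\hat z}_\ell$ over the loops of stage $k$. We prove by induction that
\begin{equation}\label{induction}
e_k\le(2^{1-k}-4^{-k})\sqrt{a_0}\,R .
\end{equation}
For $k=0$, apply \eqref{resolvent} with $\bar z=\zstar$ and note that $b_0/a_0=(\mu\Gamma)^{-2}$.

Assume \eqref{induction} for $k$. The left-hand side $(p,q)$ of \eqref{target} for loop $\ell$ of stage $k$ satisfies
\begin{equation}\label{residuals}
\norm p\le\sqrt{a_\ell}\,e_k,\qquad\norm q\le\sqrt{b_\ell}\,e_k\le R/(50\Gamma).
\end{equation}
Consider loop $\ell$ of stage $k+1$, with starting point $z_0$. Let $z^\pm$ be the targets of the loops $\ell\pm1$ of stage $k$, with residuals $(p^\pm,q^\pm)$. If one of these loops does not exist, use $\zstar$ and the residual $(0,0)$ in its place. By \eqref{residuals},
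\[
\norm{p^-}\le\tfrac14\sqrt{a_\ell}e_k,\quad\norm{q^-}\le4\sqrt{b_\ell}e_k,\quad
\norm{p^+}\le4\sqrt{a_\ell}e_k,\quad\norm{q^+}\le\tfrac14\sqrt{b_\ell}e_k .
\]
The point $\bar z$ of Lemma~\ref{lem:exchange} has the two small residuals $p^-$ and $q^+$. We bound its distance from $z_0$, using $\Gamma\sqrt{a_\ell b_\ell}=1/100$.

If $\ell\ge1$, Lemmas~\ref{lem:loop} and \ref{lem:exchange} give
\[
\sqrt{a_\ell}\norm{x_0-\bar x}\le\sqrt{a_\ell}\norm{x_0-x^-}+\sqrt{a_\ell}\norm{x^--\bar x}\le(0.04+0.0425)e_k .
\]
If $\ell=0$, then $\bar x=x(0,q^+)$ and $x^+=x(p^+,q^+)$, so $\norm{\bar x-x^+}\le\norm{p^+}/\mu$. Since $x_0$ is the output of loop $1$, we get $\sqrt{a_0}\norm{x_0-\bar x}\le(0.0025+0.04)e_k$. Arguing as in the case $\ell\ge1$,
\[
\sqrt{b_\ell}\norm{\lambda_0-\bar\lambda}\le0.0825\,e_k+\sqrt{b_{k+1}}\norm{\lambda^0-\lstar},
\]
where the last term is needed only for $\ell=k+1$. Now \eqref{resolvent} gives
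\[
e_{k+1}\le\sqrt2\,(0.0825+0.25)e_k+4^{-(k+1)}\sqrt{a_0}R\le\tfrac12e_k+4^{-(k+1)}\sqrt{a_0}R,
\]
which proves \eqref{induction} for $k+1$.

For even $k$, the primal target of loop $0$ is $x(p,q)$ with $(p,q)$ as in \eqref{residuals}. Thus
\[
\norm{x^{(k)}-\xstar}\le\frac{e_k}{100\sqrt{a_0}}+\frac{\norm p}\mu+\Gamma\norm q\le\frac{3e_k}{100\sqrt{a_0}}\le2^{-k}R .
\]
Finally, stage $k$ costs at most $4\sum_{\ell\le k}T_\ell=O(\sqrt\kappa+\chi(k+1))$ calls, and its loops are independent of each other.
\end{proof}

\begin{remark}
For affine inequalities, Theorem~\ref{th:upper} applies with $\chi=\sqrt\kappa\norm CH$, for every feasible $d$ and every $z^0$. Under the assumption $\underline cI\preceq CC^\top\preceq\overline cI$ of \cite{cer24}, this is at most $\sqrt{\kappa\overline c/\underline c}$.
\end{remark}

\subsection{Example on the rate of a single PI loop}\label{sec:windup}
Consider the minimization of $\frac12(x-1)^2$ subject to $x\le0$ and $x\le\delta$, with $\delta>0$. Here $\xstar=0$, $\lstar=(1,0)$ and $\Gamma=1$. Given $T>0$, choose $\delta=1/(K_iT+\rho+\frac12)$. Substitution shows that
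\[
x(t)=\frac\delta2,\qquad\lambda_{1,2}(t)=\frac12-\frac\delta4\pm\frac{K_i\delta t}2
\]
solves \eqref{PI} on $[0,T]$, for every $K_p$. The initial error is bounded independently of $T$, while the error at time $T$ is $1/(2K_iT+2\rho+1)$. So fixed gains cannot guarantee better than $1/T$ uniformly in $d$. The bank, executed sequentially, guarantees $\exp(-c\sqrt k)$ after $k$ calls. We show next that on the whole class nothing faster is possible.

\section{Worst-case results}\label{sec:WR}
In this section, $c_1,c_2,\dots$ and $\eps_0$ are positive absolute constants.

\begin{theorem}[Lower bound]\label{th:lower}
Consider any method that makes at most $k\ge1$ calls and returns an estimate $\tilde x$.
\begin{enumerate}
\item[(a)] If $\chi\ge5$, there is an instance of $\mathcal P(1,\chi)$ on which
\[
\norm{\tilde x-\xstar}\ge\frac R{20}\,e^{-2\pi\sqrt k}.
\]
\item[(b)] If $\chi\ge32$, there is an instance of $\mathcal P(1,\chi)$ on which
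\[
\norm{\tilde x-\xstar}\ge\frac{c_1R}{(k\chi)^2}\exp\left(-c_2\sqrt{\frac{k\log(k\chi)}\chi}\right).
\]
\end{enumerate}
In both cases, $f$ is half the squared distance from a known point, $\K$ is given by one convex quadratic inequality, and the dimensions are polynomial in $k$ and $\chi$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\mathcal N$ be the least number of calls with which a method reaches error $\eps R$ on every instance of $\mathcal P(\kappa,\chi)$. If $\chi\ge32$ and $\eps\le\min\{\eps_0,\chi^{-16}\}$, then
\[
c_3\left(\sqrt\kappa\log\frac1\eps+\max\left\{1,\frac\chi{\log(\chi\log\frac1\eps)}\right\}\log^2\frac1\eps\right)\le\mathcal N\le c_4\left(\sqrt\kappa\log\frac1\eps+\chi\log^2\frac1\eps\right).
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For $\kappa\ge2$, unconstrained problems of large dimension already need $\Omega(\sqrt\kappa\log(1/\eps))$ gradients \cite{nem83}. Part (a) gives $\mathcal N=\Omega(\log^2(1/\eps))$, which also covers the first term for $\kappa<2$. For the remaining term we may assume $\mathcal N\le\chi\log^2(1/\eps)$. Then $c_1(\mathcal N\chi)^{-2}\ge\sqrt\eps$ and $\log(\mathcal N\chi)\le2\log(\chi\log(1/\eps))$, and part (b) gives the claim.
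\end{proof}

\begin{remark}
For fixed $\kappa$ and $\chi\ge5$, making $O(\log(1/\eps))$ calls at a time reduces the running time from order $\log^2(1/\eps)$ to $O(\log(1/\eps))$. This differs from the standard classes of high-dimensional convex problems, where even polynomially many simultaneous calls give essentially no gain \cite{dia20}.
\end{remark}

We first reduce Theorem~\ref{th:lower} to a problem of rational approximation. Parts (a) and (b) are then proved in Examples 1 and 2.

\subsection{From methods to rational functions}
A \emph{family} consists of a matrix $C_0\in\R^{m_0,n_0}$ with $\norm{C_0}\ge1$, a unit vector $v_0\in\R^{n_0}$, and a bounded random matrix $W=\diag(W_1,\dots,W_{m_0})\succeq0$. We require that, for every outcome, $S=C_0^\top WC_0$ is invertible and
\begin{equation}\label{gamma0}
\norm{S^{-1}C_0^\top W}\le\Gamma_0 .
\end{equation}
We put $X=(I+S)^{-1}v_0$. For $t\in[0,\infty)^k$, a \emph{$t$-monomial} is a random variable of the form
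\[
\prod_{i=1}^k\frac{\beta_i+\beta_i'W_{j_i}}{1+t_iW_{j_i}},
\]
with constant coefficients $\beta_i,\beta_i'$ and constant indices $j_i$. Each $t_i$ is used for one entry of $W$ only.

\begin{lemma}\label{lem:reduction}
Fix a family, a number $\chi\ge\norm{C_0}(\Gamma_0+2)$ and a method with $k$ calls. There are an instance of $\mathcal P(1,\chi)$ with $R=2$, a vector $t\in[0,\infty)^k$, and a random vector $\xi$ whose entries are linear combinations of $t$-monomials, such that
\[
\norm{\tilde x-\xstar}^2\ge\E\norm{\xi-X}^2 .
\]
The instance has the form \eqref{hard} below and dimensions $O(k^2n_0)$ and $O(k^2m_0)$.
\end{lemma}
\begin{proof}
Let $\Theta=\max\{1,\sup\norm W\}$, $P=(k+3)^2$, $n=Pn_0+k+1$ and $m=Pm_0+k+1$. The instance has variables $(x,x')\in\R^n\times\R$ and reads
\begin{equation}\label{hard}
\min\ \tfrac12\norm{x-\bar x}^2+\tfrac12(x'-\bar x')^2\quad\text{s.t.}\quad h(Cx,x')\le0,\qquad h(y,y')=\frac{y^\top Dy}{2\Theta}-y' .
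\end{equation}
Its constraint matrix is $\diag(C,1)$. We fix a unit vector $\bar x$ and set $\bar x'=\E[X^\top SX]/(2\Theta)-\Theta$. The initial primal point is $0$, the initial multiplier is $(0,-\Theta)$, and $\Gamma=\chi/\norm{C_0}$. These data are given to the method. We construct $C$ and $D$ from its queries, following the rotation argument of \cite{nem92}.

\emph{Step 1: answering the calls.} Let
\[
\mathcal X=L^2(\R^{n_0})\oplus\R^{k+1},\qquad\mathcal Y=L^2(\R^{m_0})\oplus\R^{k+1},
\]
where $L^2$ denotes square integrable random vectors. We let $C_0$, $C_0^\top$ and $W$ act pointwise on the first summands and as zero on the second ones. On $\mathcal Y\times\R$ we define $h$ with $W$ in place of $D$. The projection of $(y,y')$ onto $\{h\le0\}$ is the point
\begin{equation}\label{proj}
\big((I+tW)^{-1}y,\ y'+t\Theta\big)
\end{equation}
at which $t\ge0$, $h\le0$ and $th=0$.

We maintain linear isometries from a subspace of $\R^n$ into $\mathcal X$ and from a subspace of $\R^m$ into $\mathcal Y$. The scalar coordinates are left unchanged. Initially the subspaces are $\R\bar x$ and $\{0\}$, and $\bar x\mapsto(v_0,0)$. If a query is outside the current subspace, we send its normalized orthogonal component to a basis vector of $\R^{k+1}$ not used before. We compute the answer in $\mathcal X$ or $\mathcal Y$. If it is outside the current image, we extend the isometry by one dimension to include it. We return its preimage. The estimate $\tilde x$ is embedded like a query. The subspaces have dimension at most $2k+2$, so all extensions are possible.

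Let $v_i$ and $\xi$ be the $L^2$ parts of the $i$-th answer and of $\tilde x$. If call $i$ is a projection, let $t_i$ be its parameter in \eqref{proj}; otherwise let $t_i=0$. Calls to $\nabla f$ carry no information and can be ignored. Each $v_i$ arises by applying $C_0$, $C_0^\top$, $W$ or $(I+t_iW)^{-1}$ to a linear combination of earlier $v_j$. By induction, the entries of $\xi$ are linear combinations of $t$-monomials.

\emph{Step 2: passing to finite dimension.} Consider the pointwise inner products among $v_0,\dots,v_k,X$, whenever the sizes match. Add the value of $y^\top Wy$ at each point where $h$ was evaluated and at each projection. These are fewer than $P$ bounded random variables. The mean of a random vector lies in the convex hull of its values. By Carath\'eodory's theorem, there are therefore $P$ outcomes with probabilities $\pi_1,\dots,\pi_P$ that reproduce all these means.

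Replace each random vector by the list of its $P$ values, multiplied by $\sqrt{\pi_1},\dots,\sqrt{\pi_P}$. This preserves the inner products and the values of $h$ just listed, and it commutes with the pointwise operators. Our isometries now take values in $\R^n$ and $\R^m$, and we extend them to orthogonal maps. In the coordinates they define, let $C$ be block diagonal with $P$ blocks $C_0$ and one zero block. Let $D$ be block diagonal with the $P$ values of $W$ and one zero block. All the answers given in Step 1 are correct for this instance.

Let $\hat S=C^\top DC$. The vector that represents $X$ is $x_\ast=(I+\hat S)^{-1}\bar x$, and $x_\ast^\top\hat Sx_\ast=x_\ast^\top(\bar x-x_\ast)=\E[X^\top SX]$. Hence $(x_\ast,\bar x'+\Theta)$ is the minimizer of \eqref{hard}, with multiplier $(DCx_\ast,-\Theta)$. This proves the error bound.

\emph{Step 3: checking Definition~\ref{def:class}.} By \eqref{gamma0}, there is a block diagonal $M$ with $\hat SM=C^\top D$ and $\norm M\le\Gamma_0$. We have $\norm{x_\ast}\le1$, $|\bar x'+\Theta|\le1$ and $\norm{DCx_\ast}=\norm{M^\top\hat Sx_\ast}\le\Gamma_0$. So (i) holds with $R=2$. Next,
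\[
(Cx+q)^\top D(Cx+q)=(x+Mq)^\top\hat S(x+Mq)+q^\top D'q,
\]
where $D'=D-M^\top\hat SM$ satisfies $0\preceq D'\preceq\Theta I$. A perturbation $(q,q')$ of the constraint therefore translates the feasible set by $(-Mq,\ q^\top D'q/(2\Theta)-q')$. On the unit ball, this vector is a $(\Gamma_0+2)$-Lipschitz function of $(q,q')$. The projection of a fixed point onto a translated convex set is $1$-Lipschitz in the translation. Since $\Gamma\ge\Gamma_0+2$ and $R/\Gamma\le1$, (ii) holds.
\end{proof}

Let $\nu$ be the law of $u=\tan^2(\vartheta/2)$, where $\vartheta$ is uniform on $(0,\pi)$. For $\tau>0$, let $\phi(\tau)=(1-\sqrt\tau)/(1+\sqrt\tau)$.

\begin{lemma}\label{lem:rational}
Let $\tau_1,\dots,\tau_k>0$. Let $\Rat$ be the space of the functions $\mathsf p(u)/\prod_i(u+\tau_i)$, where $\mathsf p$ is a real polynomial of degree at most $k$. For all $r\in\Rat$ and $\bar u>0$,
\begin{align}
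\Big|r(\bar u)-\int r\,d\nu\Big|^2&\le2\norm r_{L^2(\nu)}^2\sum_i\frac{\sqrt{\tau_i}\,(1+\bar u)}{\tau_i+\bar u},\label{flat}\\
\Big\lVert r-\frac1{1+u}\Big\rVert_{L^2(\nu)}^2&\ge\frac18\prod_i\phi(\tau_i)^2 .\label{dist}
\end{align}
\end{lemma}
\begin{proof}
Put $\zeta=e^{\mathrm i\vartheta}$, so that $u=-(1-\zeta)^2/(1+\zeta)^2$, and let $\phi_i=\phi(\tau_i)$. The Takenaka--Malmquist functions
\[
E_i(\zeta)=\frac{\sqrt{1-\phi_i^2}\;\zeta}{1-\phi_i\zeta}\prod_{j<i}\frac{\zeta-\phi_j}{1-\phi_j\zeta}
\]
are orthonormal on the unit circle \cite{wal60}. They are analytic in the disc, vanish at $0$ and have real coefficients. Hence $1,\sqrt2\operatorname{Re}E_1,\dots,\sqrt2\operatorname{Re}E_k$ are orthonormal in $L^2(\nu)$.

The function $E_i(\zeta)+E_i(1/\zeta)$ is invariant under $\zeta\mapsto1/\zeta$, so it is rational in $u$. It is finite at $u=\infty$, and its poles $\zeta=\phi_j^{\pm1}$ correspond to $u=-\tau_j$, counted with multiplicity. Our $k+1$ functions thus lie in $\Rat$ and form a basis of it.

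Now \eqref{flat} follows from the Cauchy--Schwarz inequality and $|E_i|^2=\sqrt{\tau_i}(1+u)/(\tau_i+u)$. The nonconstant coefficients of $\sqrt2\cos\vartheta$ in this basis are the numbers $E_i'(0)$. Their squares sum to $1-\prod_i\phi_i^2$. Since $1/(1+u)=(1+\cos\vartheta)/2$, we obtain \eqref{dist}.
\end{proof}

In both examples, the random entries of $W$ of interest have the form $\rho\,\omega(u)$. Here $\rho$ is a scale and
\[
\omega(u)=\frac{Qu}{u+Q+1}\in(0,Q)
\]
for a large number $Q$. As a function of $u$, the $i$-th factor of a $t$-monomial on such an entry is an affine function divided by $u+\tau_i$, where
\begin{equation}\label{tau}
\tau_i=\frac{Q+1}{1+Q\rho t_i}.
\end{equation}

\subsection{Example 1: two parallel rows}
This example proves Theorem~\ref{th:lower}(a). Let $Q=18k^2$ and $Z=2\pi\sqrt k$. Let $\log\rho$ be uniform on $(0,Z)$, and let $u\sim\nu$ be independent of $\rho$. We take
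\[
C_0=(1,1)^\top,\qquad v_0=1,\qquad W=\diag\big(\rho-1,\ \rho\,\omega(u)\big).
\]
Then \eqref{gamma0} holds with $\Gamma_0=1$, so Lemma~\ref{lem:reduction} applies for $\chi\ge5$. Moreover,
\[
X=\frac1{\rho(1+\omega(u))}=\frac1{\rho(Q+1)}\Big(1+\frac Q{1+u}\Big).
\]
For fixed $\rho$, the function $\xi$ belongs to the space $\Rat$ with the $\tau_i$ in \eqref{tau}. By \eqref{dist} and Jensen's inequality,
\[
\E|\xi-X|^2\ge\frac18\Big(\frac{18}{19}\Big)^2\exp\Big(-Z+2\sum_i\E\log|\phi(\tau_i)|\Big).
\]
We split each expectation in two. Where $Q\rho t_i\ge1$, we have $|d\log\tau_i/d\log\rho|\ge1/2$. Since $\int_0^\infty\log|\phi(\tau)|\,d\tau/\tau=-\pi^2$, this part is at least $-2\pi^2/Z$. Elsewhere $\tau_i\ge9k^2$, so $\log|\phi(\tau_i)|\ge-3/\sqrt{\tau_i}\ge-1/k$. The exponent is therefore at least
\[
-Z-4\pi^2k/Z-2=-4\pi\sqrt k-2 .
\]
It follows that $\norm{\tilde x-\xstar}\ge0.12\,e^{-2\pi\sqrt k}$. As $R=2$, this proves (a).\qed

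\subsection{Example 2: a chain of switches}
This example proves Theorem~\ref{th:lower}(b). A signal crosses $N$ links with little loss, and each link either keeps or reverses its sign. To predict the last variable, a method must read all the signs. We show that a projection helps only if its parameter $t_i$ is tuned to the scale $\rho$ of the chain. Chains at different scales must therefore be paid for separately.

Set
\[
s=\frac\chi{16}\ge2,\quad N=\Big\lceil\sqrt{ks\log(ks)}\Big\rceil,\quad J=\Big\lfloor\frac kN\Big\rfloor+1,\quad\delta=\frac1{50Ns^2},\quad Q=\Big(\frac{10ks^2}{\delta^2}\Big)^2 .
\]
The variables are $x_{\rm in}$, $x_{\rm out}$ and $x_j^\pm$ for $j=1,\dots,N$. Let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$. Let $A$ be the matrix whose columns for these variables are $e_0$, $e_N$ and $e_{j-1}\mp e_j$, respectively. Then $AA^\top\preceq4I$. We take $v_0$ to be the basis vector of $x_{\rm in}$, and
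\[
C_0=\begin{pmatrix}A\\I\\I\end{pmatrix},\qquad W=\diag\big(\rho s^2I,\ (\rho-1)I,\ \rho\,\Omega\big).
\]
The diagonal matrix $\Omega$ has the entries $\omega(u_j^\pm)$ for $x_j^\pm$, and $0$ for $x_{\rm in}$ and $x_{\rm out}$.

The scale $\rho$ is uniform on $\{2,2Q^2,\dots,2Q^{2(J-1)}\}$. The links are independent of $\rho$ and of each other. Link $j$ has a uniform sign $\varsigma_j$. Its \emph{nominal} values $(\bar u_j^+,\bar u_j^-)$ are defined by
\[
\big(\omega(\bar u_j^+),\omega(\bar u_j^-)\big)=\begin{cases}(1,s^2)&\text{if }\varsigma_j=1,\\(s^2,1)&\text{if }\varsigma_j=-1,\end{cases}
\]
and they lie in $[1,2s^2]$. Given the signs, the $u_j^\pm$ are independent. Each equals its nominal value with probability $1-\delta$. Otherwise it is drawn from $\nu$, and we call it an \emph{outlier}.

\emph{Step 1: the condition number.} Let $\eta=1-1/\rho\ge1/2$ and $S_0=S/\rho=s^2A^\top A+\eta I+\Omega$. The matrix in \eqref{gamma0} is $S_0^{-1}(s^2A^\top,\ \eta I,\ \Omega)$. We have $\norm{\eta S_0^{-1}}\le1$ and
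\[
\norm{s^2S_0^{-1}A^\top}\le s\norm{S_0^{-1/2}}\,\norm{sS_0^{-1/2}A^\top}\le\sqrt2\,s .
\]
Also, $S_0^{-1}\Omega=(I-\eta S_0^{-1})-s^2S_0^{-1}A^\top A$ has norm at most $1+2\sqrt2\,s$. So we can take $\Gamma_0=2+3\sqrt2\,s$. As $\norm{C_0}\le\sqrt6$ and $s\ge2$, we get $\norm{C_0}(\Gamma_0+2)\le16s=\chi$. Let $t$ and $\xi$ be given by Lemma~\ref{lem:reduction}.

\emph{Step 2: the solution carries the parity.} Let $G=(I+\Omega)^{-1}$, with entries $g_j^\pm\in(0,1)$ for $x_j^\pm$. The matrix $T=s^{-2}I+AGA^\top$ is tridiagonal, with off-diagonal entries $g_j^--g_j^+$. Since $I+S=\rho(G^{-1}+s^2A^\top A)$, the Woodbury identity and Cramer's rule give
\begin{equation}\label{Y}
Y:=-\rho X_{\rm out}=e_N^\top T^{-1}e_0=\frac{\prod_j(g_j^+-g_j^-)}{\det T}.
\end{equation}
Without outliers, $g_j^+-g_j^-=\varsigma_j\beta$ with $\beta=\frac12-\frac1{1+s^2}\in[0.3,0.5]$, and $\det T$ does not depend on the signs. Hence $Y=Y_0\prod_j\varsigma_j$ for a constant $Y_0>0$.

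To bound $Y_0$, take all signs positive. Let $\Lambda$ be the Laplacian of the path on $\{0,\dots,N\}$ and let $E=e_0e_0^\top+e_Ne_N^\top$. Let $T_0$ be tridiagonal with diagonal entries $2\cosh(5/s)$ and off-diagonal entries $-1$. Then
\[
T\preceq\beta\Lambda+5s^{-2}I+E\preceq\beta(T_0+3E).
\]
Since $E\preceq T_0$ and $E$ has rank two,
\[
\det(T_0+3E)\le16\det T_0=16\,\frac{\sinh(5(N+2)/s)}{\sinh(5/s)}\le16(N+2)e^{5(N+1)/s}.
\]
Consequently,
\begin{equation}\label{Y0}
Y_0\ge\frac{e^{-5(N+1)/s}}{8(N+2)}.
\end{equation}

Changing one $g_j^\pm$ changes $T$ by a rank-one matrix of norm at most $2$. As $T\succeq s^{-2}I$ always holds, $\det T$ changes by a factor of at most $1+2s^2$. Each factor of the numerator in \eqref{Y} has modulus at most $1\le4\beta$. Since $4(1+2s^2)\le9s^2$,
\begin{equation}\label{outliers}
|Y|\le(9s^2)^oY_0\qquad\text{if there are }o\text{ outliers}.
\end{equation}

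\emph{Step 3: a test function orthogonal to the estimate.} Call $i$ is \emph{tuned} to $\rho$ if $1/Q<\rho t_i<Q$. A call is tuned to at most one of the $J$ scales, and $JN>k$. Hence some scale has fewer than $N$ tuned calls. In Steps 3 and 4 we condition on this value of $\rho$.

Let $\Rat$ be the space in Lemma~\ref{lem:rational} built from the untuned calls only. By \eqref{tau}, each of them has $\tau_i\le2/Q$ or $\tau_i\ge Q/2$. For $\bar u\in[1,2s^2]$, every term of the sum in \eqref{flat} is then at most $5s^2/\sqrt Q$. By the choice of $Q$, the functional $r\mapsto r(\bar u)-\int r\,d\nu$ has norm at most $\delta$ on $\Rat$. Let $w_{\bar u}\in\Rat$ represent it, so that $\norm{w_{\bar u}}_{L^2(\nu)}\le\delta$. Define
\[
\psi_j^\pm=\begin{cases}-w_{\bar u_j^\pm}(u_j^\pm)/\delta&\text{if }u_j^\pm\text{ is an outlier},\\1/(1-\delta)&\text{otherwise},\end{cases}
\qquad\Psi=\prod_{j=1}^N\varsigma_j\psi_j^+\psi_j^- .
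\]
For $r\in\Rat$,
\begin{equation}\label{blind}
\E\big[\psi_j^\pm\,r(u_j^\pm)\mid\varsigma_j\big]=r(\bar u_j^\pm)-\int r\,w_{\bar u_j^\pm}\,d\nu=\int r\,d\nu,
\end{equation}
which does not depend on $\varsigma_j$.

A $t$-monomial has the form $\prod_jr_j^+(u_j^+)r_j^-(u_j^-)$, and each call contributes a factor to at most one link. Some link $j$ thus receives no tuned call, so that $r_j^+,r_j^-\in\Rat$. By \eqref{blind},
\[
\E\big[\varsigma_j\psi_j^+\psi_j^-r_j^+(u_j^+)r_j^-(u_j^-)\big]=\E[\varsigma_j]\int r_j^+d\nu\int r_j^-d\nu=0 .
\]
The links are independent, so $\Psi$ is orthogonal to every $t$-monomial. In particular, $\E[\Psi\xi_{\rm out}]=0$.

\emph{Step 4: the test function is correlated with the solution.} We split $\E[\Psi Y]$ according to the set of outliers. The empty set contributes $Y_0$. By \eqref{outliers} and $\int|w_{\bar u}|\,d\nu\le\delta$, a set of size $o$ contributes at most $(9s^2\delta)^oY_0$ in modulus. Therefore
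\[
\E[\Psi Y]\ge Y_0\big(2-(1+9s^2\delta)^{2N}\big)\ge Y_0(2-e^{0.36})\ge0.56\,Y_0 .
\]
Furthermore,
\[
\E[\Psi^2]\le\Big(\frac1{1-\delta}+\delta\Big)^{2N}\le e^{6N\delta}\le e^{0.03}.
\]
By the Cauchy--Schwarz inequality, the conditional root mean square of $\xi_{\rm out}-X_{\rm out}$ is at least $Y_0/(2\rho)$.

\emph{Step 5: conclusion.} The selected scale has probability $1/J$ and is at most $2Q^{2k/N}$. Lemma~\ref{lem:reduction} and \eqref{Y0} give
\[
\norm{\tilde x-\xstar}\ge\frac1{32(N+2)\sqrt J}\exp\Big(-\frac{2k\log Q}N-\frac{5(N+1)}s\Big).
\]
We have $N\le2ks$, $J\le2k$ and $\log Q=O(\log(ks))$. By the choice of $N$, both terms in the exponent are $O(1+\sqrt{k\log(ks)/s})$. Since $s=\chi/16$, this proves (b).\qed

\section{Conclusion}\label{sec:CON}
Once the rank condition is replaced by Lipschitz stability of the minimizer, the worst-case cost of constrained strongly convex optimization grows as $\log^2(1/\eps)$. The reason is that the multipliers may need many different gains, and work done with one gain does not replace work with a distant one. A bank of PI loops attains this cost, and in parallel it converges exponentially at a rate that depends only on $\kappa$ and $\chi$.

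Three questions remain. Our bounds differ by a factor of at most $\log(\chi\log(1/\eps))$ when $\chi$ grows. The lower bound is proved for deterministic methods only. Finally, it uses a curved constraint set accessed through an oracle, so it does not decide whether the second logarithm is needed for affine inequalities alone.

\begin{thebibliography}{99}
\small
\bibitem{arr58} K. J. Arrow, L. Hurwicz, and H. Uzawa, \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.
\bibitem{cmo24} V. Cerone, S. M. Fosson, S. Pirrera, and D. Regruto, ``A new framework for constrained optimization via feedback control of Lagrange multipliers,'' arXiv:2403.12738, 2024.
\bibitem{cen26} V. Centorrino, R. Hoteit, E. C. Balta, and J. Lygeros, ``SPPID: Saddle-point PID for constrained optimization,'' arXiv:2609.31086, 2026.
\bibitem{cer24} V. Cerone, S. M. Fosson, S. Pirrera, and D. Regruto, ``A feedback control approach to convex optimization with inequality constraints,'' arXiv:2409.07168, 2024.
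\bibitem{qu19} G. Qu and N. Li, ``On the exponential stability of primal-dual gradient dynamics,'' \emph{IEEE Control Syst. Lett.}, vol. 3, 2019.
\bibitem{tan20} Y. Tang, G. Qu, and N. Li, ``Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization,'' \emph{Syst. Control Lett.}, vol. 144, 2020.
\bibitem{ste89} G. W. Stewart, ``On scaled projections and pseudoinverses,'' \emph{Linear Algebra Appl.}, vol. 112, 1989.
\bibitem{zha22} J. Zhang and Z.-Q. Luo, ``A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization,'' \emph{SIAM J. Optim.}, vol. 32, 2022.
\bibitem{nem92} A. S. Nemirovsky, ``Information-based complexity of linear operator equations,'' \emph{J. Complexity}, vol. 8, 1992.
\bibitem{sal22} A. Salim, L. Condat, D. Kovalev, and P. Richt\'arik, ``An optimal algorithm for strongly convex minimization under affine constraints,'' in \emph{Proc. AISTATS}, 2022.
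\bibitem{app23} D. Applegate, O. Hinder, H. Lu, and M. Lubin, ``Faster first-order primal-dual methods for linear programming using restarts and sharpness,'' \emph{Math. Program.}, vol. 201, 2023.
\bibitem{col23} R. Cole, C. Hertrich, Y. Tao, and L. A. V\'egh, ``A first order method for linear programming parameterized by circuit imbalance,'' arXiv:2311.01959, 2023.
\bibitem{woo16} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{Proc. NIPS}, 2016.
\bibitem{new64} D. J. Newman, ``Rational approximation to $|x|$,'' \emph{Michigan Math. J.}, vol. 11, 1964.
\bibitem{bec17} B. Beckermann and A. Townsend, ``On the singular values of matrices with displacement structure,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 38, 2017.
\bibitem{min69} M. Minsky and S. Papert, \emph{Perceptrons}. MIT Press, 1969.
\bibitem{cha11} A. Chambolle and T. Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging Vis.}, vol. 40, 2011.
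\bibitem{che14} Y. Chen, G. Lan, and Y. Ouyang, ``Optimal primal-dual methods for a class of saddle point problems,'' \emph{SIAM J. Optim.}, vol. 24, 2014.
\bibitem{ren22} J. Renegar and B. Grimmer, ``A simple nearly optimal restart scheme for speeding up first-order methods,'' \emph{Found. Comput. Math.}, vol. 22, 2022.
\bibitem{ahu92} R. K. Ahuja, A. V. Goldberg, J. B. Orlin, and R. E. Tarjan, ``Finding minimum-cost flows by double scaling,'' \emph{Math. Program.}, vol. 53, 1992.
\bibitem{bau17} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{nem83} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{dia20} J. Diakonikolas and C. Guzm\'an, ``Lower bounds for parallel and randomized convex optimization,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
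\bibitem{wal60} J. L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}, 3rd ed. American Mathematical Society, 1960.
\end{thebibliography}

\end{document}
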